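# Sharp Finite-Length Corrections to the Gini Error Bounds for Context Reduction with an Extension to Stationary Bigram Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schlüter, Beck and Ney bounded the loss in *Bayes* symbol accuracy under context reduction by functions of the *Gini* difference, and left open whether tighter bounds exist for strings. In this work, the question is answered for a single symbol position, a fixed number $C$ of classes, and memoryless, position-independent observation models on arbitrary finite sets. For unrestricted string priors, no continuous improvement independent of the string length $N$ exists. For each $N$, explicit tighter bounds are derived, and the order of the best possible improvement is determined at every point of both bounds. Where it does not vanish, it is $1/N$, $(\ln N)/N$, or exponentially small. The normalized *Gini* difference beyond which context is guaranteed to reduce the *Bayes* error is shown to be $1/4-(\kappa_C+o(1))/N$, with $\kappa_C$ in closed form. The largest possible accuracy gain is determined up to $O(1/N)$ in terms of optimal codes for the Z-channel. For stationary bigram priors the answer changes: a length-independent improvement exists along the whole interior of the upper bound, whereas the lower bound admits no continuous one.

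## 1 Introduction

The *Bayes* error involves a maximum over classes, and is therefore often studied through smoother statistical measures such as the Bayesian distance [7]. In string classification, a basic question is how much of this error is removed by the context that a language model provides.

Schlüter, Beck and Ney [1], [12] derived tight upper and lower bounds on the accuracy lost by omitting a feature, in terms of the *Gini* difference. In particular, a normalized *Gini* difference above $1/4$ guarantees a change in *Bayes* error. The bounds carry over to context reduction, where the omitted feature consists of the observations at all other positions. However, the simulated string distributions in [12] did not reach the bounds in general, and the existence of tighter bounds was left for further work.

Strings differ from general features because one observation model serves all positions. The context can only be read if the observations are informative. In that case, the classifier without context also benefits from its own observation. This work quantifies the cost of that coupling.

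Other results on context address different questions. In [6], the error of a two-class contextual classifier is bounded under a restriction on the observation distribution. In [5], the *Bayes* error of a fixed hidden *Markov* model with positive transitions and densities is shown to converge exponentially in the context length. In [15], bounds on the error caused by model mismatch are extended to sequences. To the best of our knowledge, the bounds of [12] have so far been neither tightened nor shown to be asymptotically optimal for context reduction.

Here, both are done for unrestricted priors and a fixed number of classes. The constructions mostly use rare but highly informative observations, as in on-off signalling over the photon channel [14]. The converse proofs combine exact remainder terms for the bounds of [12] with known tools: *Doeblin* coefficients [10], standard measures of experiments [3], contiguity [8], and the pairwise comparison of codewords at rate zero [13].

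Sec. 2 fixes the notation, and Sec. 3 summarizes the results for unrestricted priors, which are proven in Sec. 4. Sec. 5 treats stationary bigram priors, and Sec. 6 concludes.

## 2 Context Reduction: Definitions

Let $C\ge2$ be fixed, and let $N\ge2$, $n=N-1$ and $\beta=(C-1)/C$. As in [12, Sec. 8], a *model* consists of a finite observation set $\mathcal X$, a position $i$, and a distribution

$$pr(c_1^N,x_1^N)=pr(c_1^N)\prod_{j=1}^N W_{c_j}(x_j),\qquad c_j\in\{1,\dots,C\}.$$

The prior $pr(c_1^N)$ and the observation distributions $W_c$ are arbitrary.

Write $x=x_i$, and let $y$ collect the other $n$ observations. Given $c_i=c$, the context $y$ is independent of $x$, and its distribution is denoted by $V_c$. Let $\pi$, $p=p_x$ and $q$ be the prior of $c_i$, its posterior given $x$, and its posterior given $(x,y)$. With the Euclidean norm $\|\cdot\|$, define

$$A^*=\mathbb E\max_c q(c),\qquad \tilde A=\mathbb E\max_c p(c),\qquad \Delta A=A^*-\tilde A,$$

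$$\Delta G=\mathbb E\|q\|^2-\mathbb E\|p\|^2=\mathbb E\|q-p\|^2 .$$

The normalized accuracy and *Gini* differences are $a=\Delta A/\beta$ and $g=\Delta G/\beta$. The bounds of [12] read

$$f(g)\le a\le\sqrt g,\qquad f(g)=\begin{cases}0&0\le g\le\frac14\\ g-\frac14&\frac14\le g\le\frac34\\ 1-\sqrt{1-g}&\frac34\le g\le1.\end{cases}\tag{1}$$

Let $\mathcal R_N$ be the set of pairs $(g,a)$ of all models of length $N$. The *margin* $d_N(g_0,a_0)$ is the Euclidean distance from $(g_0,a_0)$ to $\mathcal R_N$. The *threshold* and the *largest gain* are

$$T_N=\sup\{g:(g,0)\in\mathcal R_N\},\qquad a_N^{\max}=\sup\{a:(g,a)\in\mathcal R_N\}.$$

Thus, $T_N$ is the smallest number such that $g>T_N$ guarantees a decrease in *Bayes* error.

Let $u$ be the uniform distribution, $e_k$ the $k$-th unit vector, and $\circ$ the entrywise product. Put $v_k^s=s\,e_k+(1-s)u$ and $v_k=v_k^{1/2}$, so that $v_1=(C+1,1,\dots,1)/(2C)$. For a non-negative vector $w$, define

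$$\Psi(w)=\max w-\frac{\|w\|^2}{\sum_cw(c)}=\frac{\sum_cw(c)\,[\max w-w(c)]}{\sum_cw(c)},\qquad\Psi(0)=0 .$$

This function is continuous, non-negative and homogeneous of degree one. It vanishes iff $w$ is *flat*, i.e. all non-zero entries of $w$ are equal.

Asymptotic statements refer to $N\to\infty$. Their constants may depend on $C$ and on the point considered.

## 3 Margins of the Bounds for Context Reduction

Let $a_*=1/\max\{2,C-1\}$. The following table covers all points $(g_0,a_0)$ of both bounds in (1).

| Part of the bounds | Margin $d_N$ | Theorem |
|---|---|---|
| upper bound, $0<a_0<1$ | $\Theta(1/N)$ | 1 |
| lower bound, $g_0<1/4$ | $0$ for large $N$ | 3 |
| lower bound, $g_0\ge1/4$ and $a_0<a_*$ | $\Theta(1/N)$ | 4 |
| lower bound, $a_*\le a_0<1$ | $e^{-\Theta(N)}$ | 4, 5 |
| common end point $(1,1)$ | $\Theta((\ln N)/N)$ | 6 |

Outside the second row, the margin is positive for every $N$, by Theorems 1 and 2. This proves the loss of tightness observed in [12]. Since all margins tend to zero, no continuous bound valid for all lengths and all priors improves on (1) anywhere. The constructions behind the table use at most $C+1$ observations.

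## 4 Context Reduction: Error Bounds and Proofs

Four lemmas are given first. The first is standard, and is used to evaluate the constructions.

**Lemma 1.** *For the posterior of a class given any finite observation, the expected maximum and the expected squared norm are 2-Lipschitz functions of the joint distribution in the $\ell_1$ norm. Neither increases if the observation is randomly processed.*

*Proof:* Both are sums, over the columns $w$ of the joint distribution, of $\max w$ or $\|w\|^2/\sum_cw(c)$. These functions are convex and homogeneous, with partial derivatives in $[-1,2]$. □

**Lemma 2.** *For $0\le s\le1/2$, define $\varepsilon_s=\beta[(1-s)^2+2sa-g]$. For any joint distribution of $(c_i,x,y)$,*

$$\varepsilon_s=\mathbb E\min_k\|p-v_k^s\|^2+\mathbb E\Psi(q)+(1-2s)(1-A^*).\tag{2}$$

*Also, $\min_k\|p-v_k\|^2=\beta/4-\Psi(p)$.*

*Proof:* Expanding the square gives

$$\min_k\|p-v_k^s\|^2=\|p\|^2-\tfrac1C-2s\left(\max p-\tfrac1C\right)+s^2\beta .$$

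The case $s=1/2$ is the last claim. For Eq. (2), take expectations and use $\mathbb E\Psi(q)=A^*-\mathbb E\|q\|^2$. □

In the following, $\varepsilon$ stands for $\varepsilon_{1/2}=\beta(\frac14+a-g)$.

**Lemma 3.** *Let $\alpha_c=1-\pi(c)/\tilde A\in[0,1]$ and $\xi=\sum_c\alpha_c$. For every non-empty set $H$ of classes,*

$$\sum_x\min_{c\in H}\,(1-\alpha_c)W_c(x)\ge1-\sum_{c\in H}\alpha_c.\tag{3}$$

*Furthermore, $\xi\le C(C\tilde A-1)$ and $a\le n\xi$.*

*Proof:* The distribution $\mu(x)=\max_c\pi(c)W_c(x)/\tilde A$ dominates $(1-\alpha_c)W_c$, and the difference has mass $\alpha_c$. Subtracting these differences from $\mu$ for all $c\in H$ gives (3). Next, $\xi=(C\tilde A-1)/\tilde A$ and $\tilde A\ge1/C$.

By (3), all $W_c$ share a mixture component of weight at least $1-\xi$. With probability at least $1-n\xi$, independently of $(c_i,x)$, the whole context is drawn from this component. Even a classifier that is told whether this happened gains nothing on this event. Hence $\Delta A\le n\xi(1-\tilde A)\le n\xi\beta$. □

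For the last lemma, the context is represented by its standard measure [3]. Assume $\pi>0$, draw $y$ from $\bar V=\frac1C\sum_cV_c$, and put $Z_c=V_c(y)/\bar V(y)$. Then $0\le Z_c\le C$ and $\mathbb EZ_c=1$. For a probability vector $w$, define

$$L(w)=\min_k\|w-v_k\|^2+\mathbb E\Psi(w\circ Z),\qquad D(w)=\mathbb E\max(w\circ Z)-\max w .$$

Both functions are non-negative. Conditional independence of $x$ and $y$, together with Lemma 2, gives

$$\varepsilon=\sum_xpr(x)L(p_x),\qquad\Delta A=\sum_xpr(x)D(p_x).\tag{4}$$

Observations with $pr(x)=0$ cannot occur at any position when $\pi>0$, and are discarded.

**Lemma 4.** *Consider a sequence of models with $(g,a)\to(a_0+\frac14,a_0)$, where $0\le a_0<a_*$. After passing to a subsequence and renaming classes, the following holds.*

1. *$Z$ converges in distribution to some $Z^\infty$, and $L,D$ converge uniformly to the corresponding functions $L_\infty,D_\infty$.*
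2. *$v_1\circ Z^\infty$ is almost surely flat, and $D_\infty(v_1)=\beta a_0$.*
3. *$\pi\to v_1$, and $\chi:=\max_c\sum_x[W_c(x)-pr(x)]^2/pr(x)=O(\varepsilon)$.*

*Proof:* Since $\varepsilon\to0$, Eq. (2) shows that eventually $\pi>0$. Claim 1 follows from compactness and the uniform continuity of the integrands.

Let $S$ be the set of $k$ for which $v_k\circ Z^\infty$ is almost surely flat. The zeros of $L_\infty$ are exactly the $v_k$ with $k\in S$. Outside small neighborhoods of these points, $L$ is eventually bounded below by a positive constant. Inside the neighborhood of $v_k$, we have $L(w)\ge\|w-v_k\|^2$. By Eq. (4), $S$ is non-empty and

$$\mathbb E\min_{k\in S}\|p-v_k\|^2=O(\varepsilon).$$

In particular, $\beta a_0$ is a convex combination of the values $D_\infty(v_k)$ with $k\in S$.

Assume that $S$ contains distinct classes $j,k$, and consider an outcome with $Z^\infty_j>0$. If $Z_k^\infty>0$, flatness requires both $(C+1)Z^\infty_j=Z^\infty_k$ and $Z^\infty_j=(C+1)Z^\infty_k$. If $Z^\infty_l>0$ for a third class $l$, it requires $(C+1)Z^\infty_j=Z^\infty_l=Z^\infty_j$. Both are impossible. So whenever entry $j$ is positive it is the only positive entry, and likewise for $k$. Therefore

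$$D_\infty(v_j)=\frac1{2C}+\frac1{2C}\,\mathbb E\max_{l\ne j,k}Z^\infty_l\ \ge\ \beta a_* ,$$

where the last expectation is $0$ for $C=2$ and at least $1$ otherwise. This holds for every $j\in S$, contradicting $a_0<a_*$.

Hence $S=\{1\}$ after renaming, which gives Claim 2. Claim 3 follows from $\pi=\mathbb Ep$, from $W_c(x)/pr(x)=p_x(c)/\pi(c)$, and from $\mathbb E\|p-\pi\|^2\le\mathbb E\|p-v_1\|^2$. □

### 4.1 Upper Bound for Context Reduction

**Theorem 1.** *Every model of length $N$ satisfies*

$$a\le\frac{\sqrt g}{1+\sqrt g/(2C^3N)} .$$

*The order of this correction is optimal: $d_N(t^2,t)=\Theta(1/N)$ for $0<t<1$.*

*Proof:* If $g=0$, then $q=p$ and $a=0$. Otherwise let $t=\sqrt g$, and let $k=k(x,y)$ maximize $q$. Expanding the square and using $\Delta G=\beta t^2$ verifies

$$\beta(t-a)=\mathbb E[\max p-p(k)]+\frac1{2t}\,\mathbb E\|q-p-t(e_k-u)\|^2.\tag{5}$$

Condition on $x$, and put $r_c=pr(k=c\,|\,x)$ and $h_c=\max p-p(c)\in[0,1]$. Since $\mathbb E[q\,|\,x]=p$, *Jensen*'s inequality bounds the conditional right-hand side from below by

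$$\sum_c\Big[r_ch_c+\frac t2\big(r_c-\tfrac1C\big)^2\Big]\ge\sum_c\frac{th_c}2\Big[2r_c+\big(r_c-\tfrac1C\big)^2\Big]\ge\frac t{2C^2}\sum_ch_c .$$

Averaging over $x$ and applying Lemma 3 yields

$$\beta(t-a)\ge\frac{t\,(C\tilde A-1)}{2C^2}\ge\frac{t\,\xi}{2C^3}\ge\frac{t\,a}{2C^3N}.\tag{6}$$

This proves the bound, and with it $d_N(t^2,t)=\Omega(1/N)$.

For the construction, fix $0<t<1$. Let $\theta=(1-t)/C$, and define $\delta=O(1/N)$ by $(1-\delta)^n=\theta$. A class $c<C$ emits the observation $c$ with probability $\delta$, and $0$ otherwise. Class $C$ always emits $0$. Let $c_i$ be uniform. All other positions carry one common class $m$, with

$$pr(m=k\,|\,c_i=c)=v_c^t(k)/(1-\theta)\qquad(k<C).$$

The remaining mass is assigned to $m=C$. It is non-negative because $v_c^t(C)\ge\theta$.

Let $\hat m$ be the non-zero observation occurring in $y$, or $C$ if there is none. Then $\hat m$ is a sufficient statistic of $y$ for $c_i$, and its distribution given $c_i=c$ is exactly $v_c^t$. The posterior given $y$ therefore is $v^t_{\hat m}$. As $x=0$ with probability $1-O(1/N)$, Lemma 1 gives $(g,a)=(t^2,t)+O(1/N)$. □

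### 4.2 Lower Bound for Context Reduction

A tighter bound for all lengths is derived first. The three segments of $f$ are then examined in turn.

**Theorem 2.** *Let $R=32C^2$. For every model of length $N$, the number $g'=(1+\frac12R^{-N})\,g$ satisfies $g'\le1$ and $a\ge f(g')$. Moreover, $d_N(g_0,f(g_0))=\Omega(R^{-N})$ for $g_0\ge1/4$.*

*Proof:* We show that

$$\varepsilon_s\ge\tfrac12R^{-N}g\qquad\text{for all }0\le s\le\tfrac12.\tag{7}$$

This is clear if $\varepsilon_s>1/R$, so assume the contrary. Call an observation $x$ *good* if $\min p_x\ge1/(4C)$. All entries of $v_k^s$ are at least $1/(2C)$. By Eq. (2), the observations that are not good have probability at most $16C^2\varepsilon_s\le1/2$. Hence $\pi(c)\ge1/(8C)$, and these observations have probability at most $128C^3\varepsilon_s$ under each $W_c$.

For good $x$, the ratio $W_c(x)/pr(x)$ lies in $[1/(4C),8C]$, so $W_c(x)\le R\,W_{c'}(x)$ for all $c,c'$. If all $N$ observations are good, it follows that $\min q\ge R^{-N}$, and thus $\Psi(q)\ge R^{-N}(C\max q-1)$. Therefore

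$$\varepsilon_s\ge\mathbb E\Psi(q)\ge R^{-N}\big(CA^*-1-128C^4N\varepsilon_s\big).$$

Now $A^*\ge\mathbb E\|q\|^2\ge\Delta G+1/C$ gives $CA^*-1\ge g$. Together with $128C^4N\le R^N$, this proves (7).

By (7), $g'\le(1-s)^2+2sa$. The choice $s=\min\{\frac12,1-a\}$ gives the stated bound. For the margin, take $s=\min\{\frac12,1-f(g_0)\}$. Then $\varepsilon_s$ is an affine function of $(g,a)$ that vanishes at $(g_0,f(g_0))$, and (7) applies. □

#### 4.2.1 First Segment and the Threshold

**Theorem 3.** *The threshold satisfies*

$$T_N=\frac14-\frac{\kappa_C+o(1)}N,\qquad\kappa_C=\frac{\ln(C+1)}{8C}\,\min\Big\{1,\ \frac{5C-1}{(C-1)(2C-1)}\Big\}.$$

*Every point $(g_0,0)$ with $0\le g_0<1/4$ belongs to $\mathcal R_N$ for large $N$.*

The minimum equals $1$ exactly for $C\le3$. The proof uses one construction for $C\le3$ and another for $C\ge4$.

*Proof:* Define

$$\gamma_1=\frac{C-1}{8C^2},\qquad\gamma_2=\frac{5C-1}{8C^2(2C-1)},\qquad\gamma=\min\{\gamma_1,\gamma_2\}.$$

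Then $\beta\kappa_C=\gamma\ln(C+1)$. It has to be shown that the infimum of $N\varepsilon$ over models with $a=0$ tends to this number.

*Construction.* Let $H=\{2\}$ or $H=\{1,\dots,C-1\}$, and define $\delta$ by $(1-\delta)^n=1/(C+1)$. Classes in $H$ emit $1$ with probability $\delta$, and $0$ otherwise. All other classes emit $0$. Choose $\pi(c)\propto v_1(c)/W_c(0)$. The context repeats a fixed class in $H$ if $c_i=1$, and a fixed class outside $H$ otherwise.

For $x=0$ we have $p=v_1$, and $q$ is $e_1$ or $u$. This contributes neither to $\Delta A$ nor to $\varepsilon$. For $x=1$ there are two cases.

- If $H=\{2\}$, then $p=q=e_2$. The event $x=1$ has probability $(1+o(1))\,\delta/(2C)$, and $L(p)=\beta/4$.
- If $H=\{1,\dots,C-1\}$, then $p=(C+1,1,\dots,1,0)/(2C-1)$, and $q$ is $e_1$ or uniform on $H$. The event has probability $(1+o(1))\,\delta(2C-1)/(2C)$, and
$$L(p)=\frac\beta4-\frac{C(C-2)}{(2C-1)^2}=\frac{5C-1}{4C(2C-1)^2}.$$

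In both cases $a=0$, and $\varepsilon/\delta$ tends to $\gamma_1$ and $\gamma_2$, respectively. Since $N\delta\to\ln(C+1)$, the claimed constant is attained.

Replacing the context by a fixed string with probability $r$, independently of $c_i$, amounts to a random processing of $y$. It keeps $a=0$, and moves $g$ continuously to $0$ as $r\to1$. This proves the last statement of the theorem.

*Converse.* Take models of lengths $N\to\infty$ with $a=0$, for which $N\varepsilon$ converges to a finite limit. We show that this limit is at least $\gamma\ln(C+1)$.

Apply Lemma 4 with $a_0=0$. If $D_\infty(w)=0$ and $k$ maximizes $w$, then $k$ almost surely maximizes $w\circ Z^\infty$, because $\mathbb EZ_k^\infty=1$. For $w=v_1$, flatness therefore gives, for all $j\ge2$,

$$Z_1^\infty>0,\qquad Z_j^\infty\in\{0,(C+1)Z_1^\infty\},\qquad\mathbb E[Z_1^\infty;\,Z_j^\infty=0]=\frac C{C+1}.\tag{8}$$

*Step 1: the cost of an observation that excludes a class.* We claim that

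$$L_\infty(w)\ge\gamma\max_c\frac{w(c)}{v_1(c)}\qquad\text{if }\min w=0\text{ and }D_\infty(w)=0.\tag{9}$$

First assume that some $k\ne1$ maximizes $w$. The event $Z_k^\infty=0$ has positive probability, so $w(1)=0$. If $w(j)>0$, then $Z_j^\infty>0$ implies $Z_k^\infty>0$. By (8), $Z^\infty_j\le Z^\infty_k$, and equal means force equality. Hence $w\circ Z^\infty=Z_k^\infty w$, and Lemma 2 gives $L_\infty(w)=\beta/4=2C\gamma_1$. The maximum in (9) is at most $2C$, which settles this case.

Otherwise class $1$ maximizes $w$. Write $w=(C+1,\lambda_2,\dots,\lambda_C)/b$, and put

$$\sigma=\sum_j\lambda_j,\qquad b=C+1+\sigma,\qquad\varrho=\sum_j\lambda_j(1-\lambda_j).$$

By (8), entry $j$ of $w\circ Z^\infty$ is either zero or $\lambda_j$ times entry $1$. Hence $\lambda_j\le1$. One $\lambda_j$ vanishes, so $b\le2C-1$. The second expression for $\Psi$ gives

$$\Psi(w)=\frac{C\sigma+\varrho}{b^2},\qquad\mathbb E\Psi(w\circ Z^\infty)\ge\sum_{j\ge2}\frac{w(j)(1-\lambda_j)}{1+\sigma}\ge\frac\varrho{b^2}.$$

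Thus $L_\infty(w)\ge\beta/4-C\sigma/b^2$. The maximum in (9) equals $2C/b$, and

$$\frac b{2C}\,L_\infty(w)\ge\frac1{2C}\Big[\frac{\beta b}4-C+\frac{C(C+1)}b\Big].$$

The right-hand side decreases for $b\le2C$ and equals $\gamma_2$ at $b=2C-1$. This proves (9).

*Step 2: passage to finite length.* Fix $0<\gamma'<\gamma$. There is an $\eta>0$ such that, for large $N$,

$$L(w)\ge\gamma'\max_c\frac{w(c)}{\pi(c)}\qquad\text{if }\min w\le\eta\text{ and }D(w)=0.$$

Otherwise, counterexamples with $\eta\to0$ and $N\to\infty$ would have a limit point violating (9), by uniform convergence.

Let $B=\{x:\min p_x\le\eta\}$, and now let $\delta=\max_cW_c(B)$. Since $a=0$, all $D(p_x)$ vanish. Eq. (4) then yields

$$\varepsilon\ge\gamma'\sum_{x\in B}\max_cW_c(x)\ge\gamma'\delta.\tag{10}$$

In particular, $\delta=O(1/N)$.

*Step 3: observations from $B$ must occur in the context.* Outside $B$ we have $W_c(x)\ge\eta\,pr(x)$. Hence, for all $c,c'$,

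$$\sum_{x\notin B}\frac{W_c^2}{W_{c'}}=\sum_{x\notin B}\Big[\frac{(W_c-W_{c'})^2}{W_{c'}}+2W_c-W_{c'}\Big]\le\frac{4\chi}\eta+1+\delta=1+O(1/N).$$

A product of $n$ such sums is bounded by a constant $K$. Let $E$ be a set of contexts that contain no observation from $B$. By the *Cauchy-Schwarz* inequality, $P(E)^2\le K\,P'(E)$ for the observation distributions $P,P'$ of any two class strings of length $n$. As $V_1$ and $V_2$ are mixtures of such distributions, $V_1(E)^2\le K\,V_2(E)$. For an arbitrary set $E$, it follows that

$$V_1(E)\le\sqrt{K\,V_2(E)}+1-(1-\delta)^n.$$

Choose $E=\{y:Z_2<Z_1\}$. By (8), $Z_1^\infty\ne Z_2^\infty$ almost surely. Therefore $V_2(E)=\mathbb E[Z_2;E]\to0$ and $V_1(E)=\mathbb E[Z_1;E]\to C/(C+1)$. This gives $\limsup(1-\delta)^n\le1/(C+1)$, and so $\liminf N\delta\ge\ln(C+1)$. Ineq. (10) with $\gamma'\to\gamma$ completes the proof. □

#### 4.2.2 Second Segment

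**Theorem 4.** *Let $0\le a_0<1/2$. The margin $d_N(a_0+\frac14,a_0)$ is $\Theta(1/N)$ if $a_0<a_*$, and $e^{-\Theta(N)}$ if $a_0\ge a_*$.*

*Proof:* The following construction applies to all $a_0<1/2$. Let $c_1=\dots=c_N$ have distribution $v_1$, and put $r=1-2a_0$. Class $c$ emits $c$ with probability $\delta_c=O(1/N)$, and $0$ otherwise, where

$$(1-\delta_1)^N=\frac r{C+1},\qquad(1-\delta_c)^N=r\quad(c\ge2).\tag{11}$$

With probability $r/2$, all observations are $0$ and $q=u$. Otherwise the class is revealed. Thus $A^*=\mathbb E\|q\|^2=1-\beta r/2$. By Lemma 1, $\tilde A=1-\beta/2+O(1/N)$ and $\mathbb E\|p\|^2=1-3\beta/4+O(1/N)$. Hence $(g,a)=(a_0+\frac14,a_0)+O(1/N)$.

Now let $a_0<a_*$, and assume $Nd_N\to0$ along a subsequence. Then there are models converging to the point with $N\varepsilon\to0$, and Lemma 4 applies. With mutual information in nats,

$$\Delta G\le2I(c_i;y\,|\,x)\le2I(c_i;y)\le2n\chi\to0 .$$

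The first step is *Pinsker*'s inequality, and the second uses conditional independence. The third holds because each $V_c$ is a mixture of product distributions whose factors have *Kullback-Leibler* divergence at most $\chi$ from $pr(x)$. This contradicts $g\to a_0+\frac14$.

Finally, let $a_*\le a_0<1/2$, so that $C\ge4$. Take $\mathcal X=\{1,2\}$, and define $\pi$ and $W$ by $pr(c_i=c,x)=v_x(c)/2$. Then $W_1\ne W_2$. Define a message $m$ as follows. If $c_i\le2$, then $m=c_i$. Otherwise, $m=c_i$ with probability $r$, and $m=0$ with probability $1-r$. Given $m$, the context classes are independent, equal to $1$ with probability $m/C$ and to $2$ otherwise.

The $C+1$ messages give distinct observation frequencies. By *Hoeffding*'s inequality, $m$ is recovered from $y$ with error $e^{-\Omega(N)}$. By Lemma 1, $y$ may be replaced by $m$ up to an error of this order. After this replacement, $p=v_x$ and $q$ is flat. So $g=a+\frac14$ by Eq. (2), and

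$$a=\frac1\beta\Big[\frac{C+2}{2C}+\frac{r(C-2)+1-r}{2C}-\frac{C+1}{2C}\Big]=\frac{2+r(C-3)}{2(C-1)} .$$

For $r\in[0,1]$ this covers $[a_*,\frac12]$. The matching converse is Theorem 2. □

#### 4.2.3 Third Segment

**Theorem 5.** *For $1/2\le a_0<1$, we have $d_N(2a_0-a_0^2,\,a_0)=e^{-\Theta(N)}$.*

*Proof:* Let $c_1=\dots=c_N$ be uniform, and let $W_c=v_c^s$ with $s=1-a_0>0$. Then $p=v_x^s$, and a plurality vote recovers the class with error $e^{-\Omega(N)}$. Hence $(g,a)$ is within $e^{-\Omega(N)}$ of $(1-s^2,1-s)$. The converse is Theorem 2. □

### 4.3 Common End Point of the Bounds

Define

$$\tau_C=\max\ \min_{c\ne c'}\ \max\{\nu(E_c\setminus E_{c'}),\ \nu(E_{c'}\setminus E_c)\},$$

where the outer maximum is over probability measures $\nu$ and events $E_1,\dots,E_C$. It is attained on a space with $2^C$ atoms, and independent events show that $\tau_C\ge1/4$.

This constant is known as the maximum fraction of asymmetric (Z-channel) errors correctable by a binary code with $C$ words [4], [9]. For $C=2,\dots,8$ it equals $1,\frac12,\frac12,\frac25,\frac25,\frac38,\frac4{11}$, and it tends to $1/4$ [9], [11]. Only its definition is needed below.

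**Theorem 6.** *The largest gain is*

$$a_N^{\max}=1-\frac{\ln N+O(1)}{C(C-1)\,\tau_C\,N}.$$

*In particular, $d_N(1,1)=\Theta((\ln N)/N)$.*

*Proof:* The second claim follows from the first, since $a^2\le g\le1$. Write $\tau=\tau_C$, and note that

$$\beta(1-a)=(\tilde A-1/C)+(1-A^*).$$

The *overlap* of two distributions is the sum of their pointwise minimum.

*Construction.* Let $\delta=(\ln N)/(\tau N)$. Classes $c<C$ emit $1$ with probability $\delta$, and $0$ otherwise. Class $C$ emits $0$. With $\pi=(1,\dots,1,1-\delta)/(C-\delta)$,

$$\tilde A=\frac1{C-\delta}=\frac1C+\frac\delta{C^2}+O(1/N).$$

Round an optimal $\nu$ to multiples of $1/n$. This gives $C$ subsets of the context positions such that, for each pair, one of the two set differences has at least $\tau n-2^C$ elements. Given $c_i=c$, place class $1$ on the $c$-th subset and class $C$ on the remaining context positions. The overlap of $V_c$ and $V_{c'}$ is then at most $(1-\delta)^{\tau n-2^C}=O(1/N)$. The error $1-A^*$ is at most the sum of these overlaps, which gives the required gain.

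*Converse.* By Lemma 3, $\tilde A-1/C\ge\xi/C^2$. We may therefore assume $\xi\le N^{-1/2}\le1/2$, so that $\pi(c)=(1-\alpha_c)\tilde A\ge1/(2C)$.

Let $b,b'$ be class strings of length $N$, let $J$ be the set of positions where they differ, and put

$$U=\sum_{j\in J}\alpha_{b_j},\qquad U'=\sum_{j\in J}\alpha_{b'_j}.$$

At the positions in $J$, use $W_c\ge e^{\alpha_c}(1-\alpha_c)W_c$ and then (3). The observation distributions of $b$ and $b'$ thus have overlap at least

$$e^{\min\{U,U'\}}\prod_{j\in J}(1-\alpha_{b_j}-\alpha_{b'_j})\ge e^{-\max\{U,U'\}-N\xi^2},$$

where $\ln(1-z)\ge-z-z^2$ for $0\le z\le1/2$ was used.

Among any $C$ strings, some pair has $\max\{U,U'\}\le\tau N\xi$. This is trivial for $\xi=0$. Otherwise, give each pair $(j,c)$ of a position and a class the probability $\alpha_c/(N\xi)$, and associate with $b$ the event $\{(j,b_j):1\le j\le N\}$. The two set differences have probabilities $U/(N\xi)$ and $U'/(N\xi)$, so the definition of $\tau$ applies.

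If the class string is a function of $c_i$, it follows that

$$1-A^*\ge\frac1{2C}\,e^{-\tau N\xi-1}.$$

Every prior is a mixture of such priors with the same $\pi$, and $A^*$ is convex in the prior. Hence the inequality holds in general, and

$$\beta(1-a)\ge\min_{\xi\ge0}\Big[\frac\xi{C^2}+\frac{e^{-\tau N\xi-1}}{2C}\Big]=\frac{\ln N+O(1)}{C^2\tau N}.\qquad\square$$

## 5 Extension to Stationary Bigram Priors

Now let the class string be a stationary first-order *Markov* chain with transition matrix $\Gamma$. No irreducibility is assumed. In this case, the margin of the upper bound does not vanish as the length grows.

Fix $0<t<1$, write $w_k=v_k^t$, and let $\mathcal K$ be the convex hull of $w_1,\dots,w_C$. Distributions are row vectors. The entries of points of $\mathcal K$ lie between $\omega=(1-t)/C$ and $\rho\omega$, where $\rho=1+t/\omega>1$. Entry $k$ equals $\rho\omega$ only at $w_k$. The next lemma is an equality case of the non-expansion of *Hilbert*'s projective metric [2].

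**Lemma 5.** *Let $M$ be a non-negative $C\times C$ matrix, and let $f_1,\dots,f_C\in\mathcal K$ satisfy $f_kM=\mu_kw_k$ with $\mu_k>0$. Then the $f_k$ are the vertices of $\mathcal K$ in some order, and $M$ is a multiple of the permutation matrix that maps each $f_k$ to $w_k$.*

*Proof:* Let $j\ne k$. Since $f_j\le\rho f_k$ entrywise,

$$\rho\,\mu_j/\mu_k=(f_jM)(j)\,/\,(f_kM)(j)\le\rho .$$

By symmetry all $\mu_k$ are equal, and equality holds. So $M_{bj}>0$ implies $f_j(b)=\rho f_k(b)$, and hence $f_j=w_b$. Column $j$ therefore has a single non-zero entry, which equals $\mu_j$. The $f_j$ are distinct, so these entries lie in distinct rows. □

**Theorem 7.** *There is a continuous function $\zeta_C$, positive on $(0,1)$, such that*

$$a\le\sqrt g-\zeta_C(g)$$

*for all models with a stationary bigram prior, whatever $N$, $i$ and $\mathcal X$. In contrast, every point of the lower bound in (1) is a limit of such models.*

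*Proof:* The priors in Eq. (11) and in Theorem 5 are stationary bigrams, with $\Gamma$ the identity. They approach the second and third segments. Taking $r=1$ in Eq. (11) and raising $(1-\delta_1)^N$ from $1/(C+1)$ to $1$ traces the first segment in the limit.

For the upper bound, let $\zeta_C(g)$ be the distance from $(g,\sqrt g)$ to the set of pairs attained with stationary bigram priors. Only positivity needs proof. Assume that a sequence of such models has $(g,a)\to(t^2,t)$ with $0<t<1$. Subsequences are taken without further mention.

By (6), $\tilde A\to1/C$ and $\xi\to0$. Hence $\pi\to u$, and $p\to u$ in probability. By (5), the limit distribution of $q$ is supported on the $w_k$. It is uniform on them, since its mean is $u$. By convexity, the limit distribution of any conditional expectation of $q$ is supported in $\mathcal K$.

Define

$$h=\max_{c,c'}\Big[1-\sum_x\sqrt{W_c(x)W_{c'}(x)}\Big].$$

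Then $h>0$ because $g>0$, and $h\le\xi\to0$ by (3). The observation distributions of any two class strings of length $l$ have *Bhattacharyya* coefficient at least $(1-h)^l$. Their total variation distance is therefore at most $\sqrt{2lh}$.

*Step 1: only one side of the context is informative.* Let $q^-$ and $q^+$ be the posteriors of $c_i$ given $x_1^{i-1}$ and $x_{i+1}^N$. By the *Markov* property,

$$q(c)\propto q^-(c)\,p(c)\,q^+(c)/\pi(c)^2 .$$

The normalizer is the density of the three blocks of observations relative to the product of their marginals. It is bounded, and positive on the limit supports. Hence $f\circ f'$ is proportional to some $w_k$, for all $f$ and $f'$ in the limit supports of $q^-$ and $q^+$.

If both supports contained two points, the four products would give $w_j\circ w_k\propto w_{j'}\circ w_{k'}$ with $j\notin\{j',k'\}$. Taking logarithms would yield $e_j+e_k=e_{j'}+e_{k'}$, which is false. So one limit is the point mass at its mean $u$, and the other is uniform on the $w_k$. Time reversal preserves stationary bigram priors, so we may assume that the latter is the limit of $q^-$. In particular, $(i-1)h$ is bounded away from zero.

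*Step 2: a block next to position $i$ acts as a permutation.* Fix a small $\eta>0$, and let $l=\lfloor\eta^2/(2h)\rfloor$. For small $\eta$ we have $l\le i-1$. Also $l\to\infty$ and $lh\to\eta^2/2$. Put $z=x_{i-l}^{i-1}$, $Q=\Gamma^l$, and

$$M_{bc}(z)=pr(z,\,c_i=c\mid c_{i-l}=b)\,/\,pr(z).$$

Let $\mathbf 1$ be the column vector of ones. Then $\pi M\mathbf 1=1$, so $M$ is bounded, and $\mathbb EM=Q$. Conditioning on classes changes the distribution of $z$ by at most $\eta$ in total variation. Hence $\mathbb E\|M-Q\|_1\le2C\eta$ in the entrywise norm. Call $M$ *typical* if $\|M-Q\|_1\le\sqrt\eta$. This fails with probability at most $2C\sqrt\eta$, also in the limit.

Let $F$ be the posterior of $c_{i-l}$ given $x_1^{i-l-1}$. By stationarity, $F$ is distributed as the posterior of $c_i$ given $x_{l+1}^{i-1}$. Its limit is therefore supported in $\mathcal K$. Moreover, $q^-=FM/(FM\mathbf 1)$, and $FM\mathbf 1$ is the density of $(x_1^{i-l-1},z)$ relative to the product of the marginals.

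Let $F_\infty$ and $M_\infty$ be independent with the limit distributions of $F$ and $M$, and let $Q\to Q_\infty$. Since $uM_\infty\mathbf 1=1$, we have $1-t\le F_\infty M_\infty\mathbf 1\le C$. The limit distribution of $q^-$ now gives two facts:

- (i) For all $f$ and $M$ in the supports of $F_\infty$ and $M_\infty$, the vector $fM$ is a positive multiple of some $w_k$.
- (ii) $\mathbb E[F_\infty M_\infty\mathbf 1;\ F_\infty M_\infty\propto w_k]=1/C$ for every $k$.

Atypical matrices contribute at most $2C^2\sqrt\eta<1/C$ to (ii). So for each $k$ there are $f_k$ and a typical $M_k$ in the supports with $f_kM_k\propto w_k$. Any typical $M$ in the support has $\|f_kM-f_kM_k\|_1\le2\sqrt\eta$. For $\eta$ small in terms of $t$, fact (i) then forces $f_kM\propto w_k$ for all $k$. By Lemma 5 and $uM\mathbf 1=1$, all typical matrices in the support equal one permutation matrix $\Pi$. Also, all $w_k$ lie in the support of $F_\infty$.

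Before the limit is taken, $M$ is typical with probability at least $1-2C\sqrt\eta-\eta\ge1/2$, given any possible values of $c_{i-l}$ and $c_i$. Thus

$$\mathbb E[M_{bc};\ M\text{ typical}]\ge Q_{bc}/2 .$$

The integrand is bounded and upper semicontinuous in $(M,Q)$, so the inequality passes to the limit. This gives $Q_\infty\le2\Pi$ entrywise, and hence $Q_\infty=\Pi$.

Since $\mathbb EM_\infty=\Pi$, every $M$ in the support vanishes wherever $\Pi$ does. By (i), it has no zero column, so it is invertible. It therefore maps the $w_k$ to multiples of distinct vertices. Lemma 5 now shows that $M_\infty=\Pi$ almost surely. As entry $b$ of $M\mathbf 1$ is $pr(z\,|\,c_{i-l}=b)/pr(z)$, we obtain

$$\sum_z\big|pr(z\,|\,c_{i-l}=b)-pr(z)\big|\to0\qquad\text{for all }b.\tag{12}$$

*Step 3: the block is nevertheless informative.* From $\Gamma^l\to\Pi$ it follows that $|\det\Gamma|^l\to1$. *Hadamard*'s inequality gives $\max_c\Gamma_{bc}\ge(\det\Gamma)^2$ for every row $b$. Let $\phi(b)$ attain this maximum, with $\phi$ constant along the sequence. Then $\Gamma$ converges to the matrix of $\phi$, and $\phi$ is a permutation because $|\det\Gamma|\to1$. From any class, the chain follows $\phi$ for $l$ steps with probability at least $(\det\Gamma)^{2l}\to1$.

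Start at position $i-l$ from two classes $c,c'$ that attain $h$. Their orbits under $\phi$ are at the pair $(c,c')$ in at least $l/C!$ positions of the block. The *Bhattacharyya* coefficient of the corresponding distributions of $z$ is at most

$$(1-h)^{l/C!}\to\exp\big(-\eta^2/(2\cdot C!)\big)<1 .$$

Their total variation distance thus stays bounded away from zero, contradicting (12). □

Both assumptions on the prior are needed. With $i=N$, the construction in Theorem 1 is a bigram with position-dependent transitions, and it approaches the upper bound. For a stationary prior that is not a bigram, draw a hidden class $m$ uniformly, and draw all $c_j$ independently from $v_m^t$. Let each observation reveal its class with probability $N^{-1/2}$, and be $0$ otherwise. Then $y$ determines $m$ with vanishing error, and $(g,a)\to(t^2,t)$ by Lemma 1.

## 6 Conclusions & Outlook

In this work, it was determined how far the context reduction bounds of [12] can be tightened, for one symbol position and a fixed number of classes. For unrestricted priors, the bounds are asymptotically optimal, and the order of the finite-length margin was found at every point. Exact leading constants were obtained for the threshold that guarantees a decrease in *Bayes* error, and for the largest gain from context. For stationary bigram priors, the interior of the upper bound keeps a positive margin at all lengths.

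The constants in the inequalities of Theorems 1 and 2 were not optimized, and the constructions attaining the constants of Theorems 3 and 6 use non-stationary priors. The proof of Theorem 7 relies on compactness and gives no numerical value for $\zeta_C$. The exact upper bound for stationary bigram priors remains open, even for two classes.
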